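# The Interior Proximal Extragradient Method in an Arbitrary Norm: Exact Last-Iterate Exponents for Monotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the last iterate of the interior proximal extragradient method for monotone equilibrium problems of Lipschitz type on a compact convex set. We construct one-sided proximal distances for which the method, with a constant step, has gap $O(L\Omega/k)$ in any norm. Here $L$ is the Lipschitz-type constant and $\Omega$ measures the feasible set in that norm; on the simplex with the $\ell_1$-norm, $\Omega=O(\log n)$. No averaging, anchoring or restarting is used. On a polytope, the same iteration converges linearly whenever an error bound holds. We then prove that the smoothness of the distance on the diagonal determines the best possible rate. In dimension at least two and with bounded steps, among the distances whose gradient is linear in the step up to an error of order $1+\alpha$, $0<\alpha\le1$, the best worst-case gap has exactly the order $k^{-1/(1+\alpha)}$. In particular, the logarithmic-quadratic distance cannot do better than $k^{-1/2}$.

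**Keywords** Interior proximal method, extragradient method, last-iterate convergence, non-Euclidean geometry, lower bounds, equilibrium problems.

## 1 Introduction

Let $C\subset\mathbb R^n$ be compact and convex with nonempty interior. The equilibrium problem EP asks for $x^*\in C$ such that $f(x^*,y)\ge0$ for all $y\in C$. Its solution set is denoted $S^*$. We fix a norm $\|\cdot\|$, write $|\cdot|$ for the Euclidean norm, and assume throughout that

**(A1)** $f$ is continuous on $C\times C$, $f(x,x)=0$, and $f(x,\cdot)$ is convex;

**(A2)** $f$ is monotone: $f(x,y)+f(y,x)\le0$;

**(A3)** for some $L>0$ and all $x,y,z\in C$,
$$f(x,y)+f(y,z)\ge f(x,z)-\tfrac L4\|y-x\|^2-L\|z-y\|^2 .$$

Assumption (A3) is Mastroeni's Lipschitz-type condition [15], with his two constants merged into $L=\max\{4c_1,c_2\}$. It holds for $f(x,y)=\langle F(x),y-x\rangle+g(y)-g(x)$ when $F$ is $L$-Lipschitz from $\|\cdot\|$ to the dual norm, however nonsmooth the convex function $g$ may be. We measure accuracy by
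$$\operatorname{gap}(x)=\max_{y\in C}\,\{-f(x,y)\},$$
which vanishes exactly on $S^*$. For a variational inequality this is the strong (Stampacchia) gap.

Given a proximal distance $D$ and steps $c_k>0$, the extragradient iteration for EP is
$$y^k=\arg\min_{y\in C}\{c_kf(x^k,y)+D(y,x^k)\},\qquad x^{k+1}=\arg\min_{y\in C}\{c_kf(y^k,y)+D(y,x^k)\}.\tag{1}$$
It has been studied with Bregman distances by Flåm and Antipin [10], and with the Euclidean distance by Tran et al. [23]. Nguyen, Strodiot and Nguyen [18] took for $D$ the logarithmic-quadratic distance of Auslender et al. [1], or a related one, so that the subproblems on a polyhedron become unconstrained. They proved convergence for pseudomonotone problems and used the gap to assess the computed point, but gave no rate. Their work raises the question of how fast $\operatorname{gap}(x^k)$ can be made to decrease by the choice of $D$.

For monotone variational inequalities, the following is known. With the Euclidean distance the last iterate has gap $O(k^{-1/2})$ [5], and this order is sharp [12]. With the entropy or the logarithmic barrier, the closely related optimistic method has no uniform last-iterate rate [3]. The order $1/k$, which deterministic first-order methods cannot improve in high dimension [19], is reached in the Euclidean norm by anchoring [6, 8, 25]. An adaptively anchored resolvent method also converges linearly on strongly monotone Lipschitz problems [22].

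Less is known in other norms. Mirror-Prox [17] has the rate $1/k$, with only logarithmic dependence on the dimension of a simplex, but for an average of the iterates and for the weak (Minty) gap. In matrix games, entropic regularization gives a last-iterate bound with an extra factor $\log k$ and a prescribed horizon [7]. Cai et al. [4] remove this factor by playing running averages, and they point out that their argument needs linear utilities. We know of no published last-iterate bound of the Mirror-Prox order for nonlinear monotone problems in a general norm.

In this paper we keep iteration (1) and change only the distance. Under (A1)–(A3) we prove the following.

1. For each $\alpha\in[0,1]$ there is an explicit interior distance for which the step $c_k=1/(2L)$ gives $\operatorname{gap}(x^k)=O(L\Omega\,k^{-1/(1+\alpha)})$, with an absolute constant (Theorem 2.1). The quantity $\Omega$ is defined in Section 2. For $\alpha=0$ this is a last-iterate bound of the Mirror-Prox order. A linesearch removes the need to know $L$ (Theorem 3.1).
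2. On a polytope the distance can be taken differentiable, and the constant-step iterates then converge linearly under an error bound (Theorem 4.1).
3. If $n\ge2$, $0<\alpha\le1$ and the steps are bounded, no distance that is $\alpha$-regular on the diagonal, in the sense of Section 5, has a better exponent than $1/(1+\alpha)$. Our distances, with a quadratic regularization term, attain this exponent (Corollary 5.1). All the distances of [18] are $1$-regular.

Our distances penalize the decrease of a slack but not its increase. The proof replaces Fejér monotonicity by the decrease of the regularized gap function of Fukushima [11] and Mastroeni [16]. One-sided terms are known to make gap-like functions decrease along continuous-time game dynamics [13, 14, 21], and that is the origin of our idea; see [26] for a recent use of such dynamics. Measuring a step by the gauge of $C-x$ is the construction of the Funk metric, and it also underlies contracting-point methods [9]. Our lower bound starts from the slow rotation used in [12].

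Unlike [18], we need monotonicity and a bounded set. We count exactly solved subproblems, not arithmetic operations, and we have not optimized the absolute constants.

## 2 The interior proximal extragradient algorithm with a one-sided distance

Let $\omega:\mathbb R^n\to\mathbb R$ be differentiable, with $\omega(td)=t^2\omega(d)$ for $t\ge0$ and
$$\omega(d)\ge\omega(q)+\langle\nabla\omega(q),d-q\rangle+\tfrac12\|d-q\|^2\quad\text{for all }d,q.\tag{2}$$
Then $\omega(q)\ge\frac12\|q\|^2$ and $\langle\nabla\omega(q),q\rangle=2\omega(q)$. We set
$$\Omega=\max_{x,y\in C}\omega(y-x).$$
In the Euclidean norm one takes $\omega=\frac12|\cdot|^2$. Other choices are given in Section 6.

Fix $\alpha\in[0,1]$ and put $\beta=2+\alpha$. Define $\eta(u)=0$ for $u\le0$, $\eta(u)=+\infty$ for $u\ge1$, and
$$\eta(u)=\int_0^u\frac{t^{1+\alpha}}{1-t}\,dt=\sum_{i\ge0}\frac{u^{\beta+i}}{\beta+i},\qquad 0\le u<1 .$$
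For $\alpha=0$ this is $h(1-u)$, where $h(t)=t-\log t-1$ is the logarithmic kernel of [1]. The function $\eta$ is convex. On $(0,1)$ the ratios $\eta(u)/u^\beta$ and $\eta(u)/u^2$ are nondecreasing and $\eta(u)\ge u^\beta/\beta$. Also $\eta(u)\le u^2$ for $u\le\frac12$.

For an affine function $l$ that is positive on $\operatorname{int}C$, let $u_l(y,x)=1-l(y)/l(x)$ be its relative decrease from $x$ to $y$. For $x\in\operatorname{int}C$ we define
$$D(y,x)=\omega(y-x)+\mu\,\Phi(y,x)+B(y,x)$$
in one of two ways.

**Type I** ($C$ arbitrary). Let $\rho_x$ be the gauge of $C-x$. Take $\Phi(y,x)=\eta(\rho_x(y-x))$, $B=0$, $\mu=\Omega$ and $M=1$.

**Type II** ($C$ a polytope). Let $C=\{x\mid l_j(x):=b_j-\langle a_j,x\rangle\ge0,\ j=1,\dots,m\}$, where the $a_j\ne0$ are the rows of a matrix $A$. Fix $\bar x\in\operatorname{int}C$, and put $\hat l_j=l_j+l_j(\bar x)$ and $r=\log(m+1)$. Choose $\gamma>0$ with $3\gamma|Ad|^2\le\omega(d)$ for all $d$. Take $\mu=4\Omega$, $M=e$ and
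$$\Phi(y,x)=\Big(\sum_j\eta\big(u_{\hat l_j}(y,x)\big)^r\Big)^{1/r},\qquad B(y,x)=\gamma\sum_jl_j(x)^2\,\eta\big(u_{l_j}(y,x)\big).$$

In both cases we set $\Lambda=\mu M\le4e\Omega$. The functions $\Phi(\cdot,x)$ and $B(\cdot,x)$ are convex, nonnegative and zero at $x$, and $D(y,x)\to+\infty$ as $y$ approaches the boundary of $C$. A distance of type II is differentiable in $y$ on $\operatorname{int}C$. For $\alpha=0$, its term $B$ is the logarithmic term of [18], kept only for the slacks that decrease.

We begin with four scalar inequalities.

**Lemma 2.1.** *For $0\le u<1$ and $t<1$,*

*(i) $u^{\beta-1}t-\eta(t)\le\frac23u^\beta$;*

*(ii) $\eta(t)-\eta(u)-\eta'(u)\big((1-u)t-u\big)\ge\frac23u^{\beta+1}$;*

*(iii) $(1-u)^2\eta(t)-\eta(u)-\eta'(u)\big((1-u)t-u\big)\ge0$;*

*(iv) $u^{\beta-1}t-(1-u)^2\eta(t)\le3u^2$.*

*Proof.* Since $\eta(t)\ge t_+^\beta/\beta$, Young's inequality gives $u^{\beta-1}t-\eta(t)\le(1-1/\beta)u^\beta$, and (i) follows. Combining this bound with $(1-u)\eta'(u)=u^{\beta-1}$ and
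$$u\eta'(u)-\eta(u)=\sum_{i\ge0}\Big(1-\frac1{\beta+i}\Big)u^{\beta+i}\ge\Big(1-\frac1\beta\Big)u^\beta+\frac23u^{\beta+1}$$
yields (ii). For (iii), use $(1-u)^2\eta(t)\ge\eta((1-u)t)$ and the convexity of $\eta$.

If $u\ge\frac12$, the left side of (iv) is at most $u\le2u^2$. If $u<\frac12$, it is at most
$$\max_{t\ge0}\Big\{u^{\beta-1}t-\frac{t^\beta}{4\beta}\Big\}=\Big(1-\frac1\beta\Big)4^{1/(\beta-1)}u^\beta\le3u^2.\qquad∎$$

The next lemma replaces the three-point inequality of the classical theory. Part (iii) compares the distances centered at two consecutive iterates, and its last term is the gain due to one-sidedness. We write $\partial_1$ for the subdifferential in the first argument.

**Lemma 2.2.** *Let $x,z\in\operatorname{int}C$, $q=z-x$ and $G\in\partial_1D(z,x)$. There is $s\in[0,1]$ such that, for every $w\in\operatorname{int}C$ and with $d=w-z$,*

*(i) $\|q\|^2\le2\Lambda s^2$;*

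*(ii) $D(w,z)-\langle G,d\rangle\ge\frac12\|d-q\|^2-3\Lambda s^2$;*

*(iii) $D(w,z)-D(z,x)-\langle G,d-q\rangle\ge\frac12\|d-q\|^2+\frac23\Lambda s^{3+\alpha}$.*

*Moreover,*

*(iv) $D(x+t(v-x),x)\le3\Lambda t^2$ for all $v\in C$ and $t\in[0,\frac12]$.*

*Proof.* If $q=0$, then $G=0$ and (i)–(iii) hold with $s=0$. So let $q\neq0$, and write $G=\nabla\omega(q)+\mu G^\Phi+G^B$. For an affine $l$ as above, put $u=u_l(z,x)$ and $t=u_l(w,z)$, and let $\nabla u$ be the constant gradient of $u_l(\cdot,x)$. Then
$$\langle\nabla u,q\rangle=u,\qquad\langle\nabla u,d\rangle=(1-u)t.\tag{3}$$
We treat the three terms of $D$ separately.

*The term $\omega$.* We use (2), and also its equivalent form
$$\omega(d)-\langle\nabla\omega(q),d\rangle\ge\tfrac12\|d-q\|^2-\omega(q).$$

*The term $\Phi$.* Let $\hat C=C$ for type I, and $\hat C=2C-\bar x=\{y\mid\hat l_j(y)\ge0\ \forall j\}$ for type II. Let $\rho\in(0,1)$ be the value at $q$ of the gauge of $\hat C-x$. Since $\omega\le\mu$ on $\hat C-\hat C$, we have $\omega(q)\le\mu\rho^2$.

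We claim that there are finitely many affine functions, positive on $\operatorname{int}C$, with relative decreases $u_j\in(0,\rho]$ from $x$ to $z$ and $t_j$ from $z$ to $w$, and weights $\lambda_j>0$ with $\sum\lambda_j\le M$, such that
$$G^\Phi=\sum\lambda_j\eta'(u_j)\nabla u_j,\qquad\eta(\rho)\le\Phi(z,x)=\sum\lambda_j\eta(u_j),\qquad\Phi(w,z)\ge\sum\lambda_j\eta(t_j).\tag{4}$$
The functions and the weights do not depend on $w$.

For type II, take the $\hat l_j$ with $u_j>0$, and $\lambda_j=(\eta(u_j)/\Phi(z,x))^{r-1}$. Then $\rho=\max u_j$, and $\lambda$ has norm one in the dual of $\ell_r$. Hölder's inequality gives the last part of (4), as well as $\sum\lambda_j\le m^{1/r}\le e$.

For type I, $G^\Phi=\eta'(\rho)\xi$, where $\langle\xi,q\rangle=\rho$ and $l(v):=1-\langle\xi,v-x\rangle\ge0$ on $C$. Take this single function with weight one. The inequality $u_l(w,z)\le\rho_z(d)$ holds because $l\ge0$ on $C$. This proves the claim.

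Define $s\in[0,\rho]$ by $Ms^\beta=\sum\lambda_ju_j^\beta$. As $\eta(u)/u^\beta$ is nondecreasing, (4) gives
$$Ms^\beta\ge\frac{\rho^\beta}{\eta(\rho)}\sum\lambda_j\eta(u_j)\ge\rho^\beta .$$
Hence $\rho^2\le Ms^2$ and $\omega(q)\le\Lambda s^2$, which proves (i). By Jensen's inequality, $\sum\lambda_ju_j^{\beta+1}\ge Ms^{\beta+1}$. Therefore (3), (4) and Lemma 2.1(i),(ii) give
$$\Phi(w,z)-\langle G^\Phi,d\rangle\ge-\tfrac23Ms^2,\qquad\Phi(w,z)-\Phi(z,x)-\langle G^\Phi,d-q\rangle\ge\tfrac23Ms^{3+\alpha}.$$

*The term $B$ (type II).* An index with $u=u_{l_j}(z,x)\le0$ contributes nothing to $B(z,x)$ or $G^B$, and a nonnegative amount to $B(w,z)$. For the other indices, $l_j(z)=(1-u)l_j(x)$ and $l_j(x)u=\langle a_j,q\rangle$. So (3) and Lemma 2.1(iv),(iii) give
$$B(w,z)-\langle G^B,d\rangle\ge-3\gamma|Aq|^2\ge-\Lambda s^2,\qquad B(w,z)-B(z,x)-\langle G^B,d-q\rangle\ge0 .$$
Adding the estimates for the three terms proves (ii) and (iii).

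Finally, from $x$ to $x+t(v-x)$ the gauge and all relative decreases are at most $t\le\frac12$. The three terms of $D$ are thus bounded by $t^2\Omega$, $\Lambda\eta(t)$ and $\gamma t^2|A(v-x)|^2$, each of which is at most $\Lambda t^2$. ∎

**Remark 2.1.** Let $C=\prod C_i$ and $\|x\|^2=\sum\|x_i\|_i^2$, and let $D$ be the sum of distances of the above types on the factors, with the same $\alpha$. Then Lemma 2.2 holds with $\Lambda=\sum\Lambda_i$: define $s$ by $\Lambda s^2=\sum\Lambda_is_i^2$ and apply Jensen's inequality in (iii). Hence the results of this section and the next hold for such sums.

**The Interior Proximal Extragradient Algorithm (IPE).**

**Step 0.** Choose $x^0\in\operatorname{int}C$ and $c>0$, and set $k=0$.

**Step 1.** Let $y^k$ minimize $cf(x^k,\cdot)+D(\cdot,x^k)$.

**Step 2.** Let $x^{k+1}$ minimize $cf(y^k,\cdot)+D(\cdot,x^k)$.

**Step 3.** Replace $k$ by $k+1$ and go to Step 1.

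Both objectives are strongly convex and tend to $+\infty$ at the boundary, so each has a unique minimizer, which lies in $\operatorname{int}C$. The optimal value in Step 1 is $-V_c(x^k)$, where
$$V_c(x)=\max_y\{-cf(x,y)-D(y,x)\}\ge0$$
is the regularized gap function. Taking $y=x+t(v-x)$, and using the convexity of $f(x,\cdot)$ and Lemma 2.2(iv), we obtain
$$c\operatorname{gap}(x)\le V_c(x)/t+3\Lambda t,\qquad0<t\le\tfrac12.\tag{5}$$

From now on we write $V_k=V_c(x^k)$, $\zeta=(1+\alpha)/2$ and
$$d_k=y^k-x^k,\quad q_k=x^{k+1}-x^k,\quad\delta_k=\|q_k-d_k\|,\quad e_k=\|d_{k+1}-q_k\| .$$
By optimality in Step 2, there is $G_k\in\partial_1D(x^{k+1},x^k)$ with
$$cf(y^k,v)\ge cf(y^k,x^{k+1})-\langle G_k,v-x^{k+1}\rangle\quad\text{for all }v\in C.\tag{6}$$
Let $s_k$ be the number that Lemma 2.2 associates with $x^k$, $x^{k+1}$ and $G_k$.

**Proposition 2.1.** *If $cL\le\frac12$, then for all $k\ge0$,*
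$$V_{k+1}\le5\Lambda s_k^2+\tfrac18\delta_k^2+\tfrac12e_k^2,\tag{7}$$
$$V_k-V_{k+1}\ge\tfrac14(\delta_k^2+e_k^2)+\tfrac23\Lambda s_k^{3+\alpha}.\tag{8}$$
*Furthermore, the numbers $v_k=V_k/(7\Lambda)$ satisfy*
$$v_{k+1}\le1,\qquad v_{k+1}+\tfrac1{11}v_{k+1}^{1+\zeta}\le v_k.\tag{9}$$

*Proof.* Write $x,y,z,w$ for $x^k,y^k,x^{k+1},y^{k+1}$, put $d=w-z$, and drop the index from $q_k,\delta_k,e_k,s_k,G_k$. Combining (6) with (A3) at the points $y,z,v$, we get
$$cf(z,v)\ge-\langle G,v-z\rangle-\tfrac18\delta^2-\tfrac12\|v-z\|^2\quad\text{for all }v\in C.\tag{10}$$
With $v=w$, this and Lemma 2.2(ii) give
$$V_{k+1}=-cf(z,w)-D(w,z)\le3\Lambda s^2-\tfrac12e^2+\tfrac18\delta^2+\tfrac12\|d\|^2 .$$
Since $\frac12\|d\|^2\le\|q\|^2+e^2\le2\Lambda s^2+e^2$, inequality (7) follows. By Lemma 2.2(i) the squared diameter of $C$ is at most $2\Lambda$, so the same display also gives $V_{k+1}\le5\Lambda$.

Now apply (10) at the midpoint $v=(x+w)/2$, for which $v-z=(d-q)/2$. By monotonicity and then convexity,
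$$cf(z,w)-cf(x,z)\ge cf(z,w)+cf(z,x)\ge2cf(z,v)\ge-\langle G,d-q\rangle-\tfrac14\delta^2-\tfrac14e^2 .$$
The strong convexity of the objective in Step 1 gives
$$cf(x,z)+D(z,x)\ge-V_k+\tfrac12\delta^2,$$
and Lemma 2.2(iii) reads
$$D(w,z)-D(z,x)\ge\langle G,d-q\rangle+\tfrac12e^2+\tfrac23\Lambda s^{3+\alpha}.$$
The sum of these three inequalities is (8).

To prove (9), put $X=3(V_k-V_{k+1})/(2\Lambda)$. By (8), $s^2\le X^{1/(1+\zeta)}$, and by (7) and (8), $V_{k+1}/\Lambda\le5s^2+\frac43X$. Thus $V_{k+1}/\Lambda\le7X^{1/(1+\zeta)}$ if $X\le1$. The same bound holds if $X>1$, because $V_{k+1}\le5\Lambda$. Hence $v_{k+1}^{1+\zeta}\le X=\frac{21}2(v_k-v_{k+1})$. ∎

We can now establish the rate of the algorithm.

**Theorem 2.1.** *Assume (A1)–(A3), let $D$ be of type I or II, and let $0<c\le1/(2L)$. For every $x^0\in\operatorname{int}C$ and every $k\ge1$,*
$$\operatorname{gap}(x^k)\le\frac{16\Lambda}c\Big(\frac{24}{k+23}\Big)^{1/(1+\alpha)} .$$
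*In particular, every limit point of $\{x^k\}$ solves EP, and for $\alpha=0$ and $c=1/(2L)$ we have $\operatorname{gap}(x^k)\le768\,L\Lambda/k$.*

*Proof.* Suppose that $v_{k+1}>0$, and put $\theta=v_{k+1}^\zeta/11\le1/11$. By (9) and the concavity of $t\mapsto t^\zeta$,
$$v_k^{-\zeta}\le v_{k+1}^{-\zeta}\Big(1-\frac\theta{1+\theta}\Big)^\zeta\le v_{k+1}^{-\zeta}\Big(1-\frac{\zeta\theta}{1+\theta}\Big)\le v_{k+1}^{-\zeta}-\frac1{24}.$$
Since $v_1\le1$, we obtain $v_k\le\tau_k^2$, where $\tau_k=(24/(k+23))^{1/(1+\alpha)}\le1$. Inequality (5) with $t=\tau_k/2$ then gives $c\operatorname{gap}(x^k)\le14\Lambda\tau_k+\frac32\Lambda\tau_k$. The statement on limit points follows from the continuity of the gap. ∎

## 3 The linesearch version

As in [18], we also give an algorithm that does not require the Lipschitz-type constant. Here (A3) is still assumed, but its constant may be unknown. The linesearch tests (9) directly and needs no projection.

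**The Linesearch Algorithm.**

**Step 0.** Choose $x^0\in\operatorname{int}C$ and $\bar c>0$. Set $c=\bar c$ and $k=0$.

**Step 1.** Perform Steps 1 and 2 of IPE from $x^k$ with step $c$, and call the result $z$. Put $v=V_c(x^k)/(7\Lambda)$ and $v^+=V_c(z)/(7\Lambda)$.

**Step 2.** If $v^+\le1$ and $v^++\frac1{11}(v^+)^{1+\zeta}\le v$, set $x^{k+1}=z$ and $c_k=c$, and replace $k$ by $k+1$. Otherwise replace $c$ by $c/2$. Go to Step 1.

After an accepted step, the subproblem that gave $V_c(z)$ also gives the next prediction.

**Theorem 3.1.** *Assume (A1)–(A3), let $D$ be of type I or II, and put $c_*=\min\{\bar c,1/(4L)\}$. The whole run contains at most $\log_2(\bar c/c_*)$ rejections, and the bound of Theorem 2.1 holds with $c$ replaced by $c_*$.*

*Proof.* By Proposition 2.1, a step is accepted whenever $cL\le\frac12$. Hence $c\ge c_*$ throughout, which bounds the number of rejections. The maximizer $y$ in the definition of $V_c(x)$ satisfies $f(x,y)\le0$, so $V_c(x)$ is nondecreasing in $c$. Consequently the numbers $V_{c_{k-1}}(x^k)/(7\Lambda)$, $k\ge1$, are at most one and satisfy (9). We conclude as in Theorem 2.1. ∎

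## 4 Linear convergence under an error bound

The projected extragradient method converges linearly under an error bound [24]. We show that distances of type II keep this property. Let $p(x)$ minimize $f(x,y)+\frac12|y-x|^2$ over $y\in C$. The set $S^*$ is the set of fixed points of $p$, and it is nonempty by Theorem 2.1. We assume in this section that, for some $\kappa>0$,
$$\operatorname{dist}(x,S^*)\le\kappa\,|x-p(x)|\quad\text{for all }x\in C.\tag{11}$$
The letter $K$ denotes constants that depend neither on $k$ nor on the points involved, and that may change from line to line.

**Lemma 4.1.** *Let $D$ be of type II, or a sum of such distances as in Remark 2.1. In the notation of Lemma 2.2,*

*(i) $s\le K|q|$;*

*(ii) $D(x+t(v-x),x)\le Kt^2|v-x|^2$ for $v\in C$ and $0\le t\le\frac12$;*

*(iii) there is a vector $g$ with $|g|\le K|q|$, $\langle g,q\rangle\ge\|q\|^2$, and $\langle g,z-v\rangle\le\langle G,z-v\rangle+K|q|^2$ for all $v\in C$.*

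*Proof.* It suffices to treat one factor. On $C$ we have $\hat l_j\ge l_j(\bar x)>0$. This gives (i), since $s\le\rho$, and it gives (ii), since $\eta(u)\le u^2$ for $u\le\frac12$. It also gives $|G^\Phi|\le K|q|$, because the numbers $u_j$ in (4) satisfy $\eta'(u_j)\le u_j/(1-u_j)=\langle a_j,q\rangle/\hat l_j(z)$.

Now let $u_j$ stand for $u_{l_j}(z,x)$, and sum over the indices with $u_j>0$. We have
$$G^B=\gamma\sum l_j(x)u_j^{1+\alpha}a_j+\sum\nu_ja_j,\qquad\nu_j=\gamma\,l_j(x)\frac{u_j^{2+\alpha}}{1-u_j}\ge0 .$$
Take $g=G-\sum\nu_ja_j$. Since $l_j(x)u_j=\langle a_j,q\rangle$, we have $|g|\le K|q|$ and $\langle g,q\rangle\ge2\omega(q)\ge\|q\|^2$. Finally, for $v\in C$,
$$\nu_j\langle a_j,z-v\rangle\ge-\nu_jl_j(z)\ge-\gamma\langle a_j,q\rangle^2.\qquad∎$$

**Theorem 4.1.** *Assume (A1)–(A3) and (11). Let $D$ be as in Lemma 4.1 and $0<c\le1/(2L)$. Then the sequence generated by IPE converges to some $x^\infty\in S^*$, and there are $K>0$ and $\chi\in(0,1)$ such that*
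$$|x^k-x^\infty|+\operatorname{gap}(x^k)\le K\chi^k\quad\text{for all }k\ge1.$$

*Proof.* Strong convexity in Step 1 gives $\|d_k\|^2\le2V_k$, and (8) gives $\delta_k^2\le4V_k$. Hence $|q_k|^2\le KV_k$.

Next, $f(x,p(x))\le-\frac12|x-p(x)|^2$. Testing the definition of $V_c(x)$ at $x+t(p(x)-x)$, with a small fixed $t$, and using Lemma 4.1(ii), we get $|x-p(x)|^2\le KV_c(x)$. By (11),
$$\operatorname{dist}(x^k,S^*)^2\le KV_k.\tag{12}$$

Testing the same definition at the midpoint of $x^k$ and $x^{k+1}$ gives $cf(x^k,x^{k+1})\ge-2V_k-K|q_k|^2$. Since $f(x^k,y^k)\le0$, assumption (A3) then yields $cf(y^k,x^{k+1})\ge-KV_k$. For $x^*\in S^*$, monotonicity gives $f(y^k,x^*)\le0$. So, by (6), the vector $g_k$ of Lemma 4.1(iii) satisfies
$$\langle g_k,x^{k+1}-x^*\rangle\le KV_k.\tag{13}$$

Fix $k$ with $V_k>0$ and an integer $N\ge1$. Define $\theta\in[0,1]$ by $V_{k+N+1}=(1-\theta)V_k$. The constants below do not depend on $N$. By (8),
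$$\sum_{i=k}^{k+N}(\delta_i^2+e_i^2)\le4\theta V_k .$$
Put $q=q_{k+N}$ and $g=g_{k+N}$. Since $\|q_{i+1}-q_i\|\le\delta_{i+1}+e_i$, the Cauchy–Schwarz inequality gives $\|q_i-q\|\le\sqrt{8N\theta V_k}$ for $k\le i\le k+N$. Let $x^*$ be a point of $S^*$ nearest to $x^k$. Then
$$(N+1)q=(x^{k+N+1}-x^*)-(x^k-x^*)-\sum_{i=k}^{k+N}(q_i-q).$$
Taking the inner product with $g$, and using (12), (13) and $|g|\le K\sqrt{V_k}$, we find
$$(N+1)\|q\|^2\le KV_k\big(1+N\sqrt{N\theta}\big).$$
On the other hand, (7) and Lemma 4.1(i) give $(1-\theta)V_k\le K(\|q\|^2+\theta V_k)$. Therefore
$$1-\theta\le K\big(1/N+\sqrt{N\theta}+\theta\big).$$
Fixing $N\ge2K$ forces $\theta\ge\theta_0$, where $\theta_0>0$ does not depend on $k$.

Thus $V_k$ decreases geometrically, and $|q_k|\le K\sqrt{V_k}$ is bounded by a geometric sequence. So $x^k$ converges at a geometric rate, and its limit lies in $S^*$ by (12). The bound on the gap follows from (5). ∎

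## 5 The exact exponent for regular distances

We now consider any function $D:C\times\operatorname{int}C\to[0,+\infty]$ that is convex in its first argument and satisfies $D(x,x)=0$. Let $\sigma\ge0$ be nondecreasing, with $\sigma(t)\to0$ as $t\to0$. We call $D$ *$\sigma$-regular* at an interior point if, for all $x,y$ near that point, $D(y,x)$ is finite and
$$|G-H(x)(y-x)|\le\sigma(|y-x|)\,|y-x|\quad\text{for all }G\in\partial_1D(y,x),\tag{14}$$
where $H$ is a Lipschitz map into the symmetric positive definite matrices. When $\sigma(t)=Kt^\alpha$ with $0<\alpha\le1$, we call $D$ *$\alpha$-regular*.

The Euclidean distance is $1$-regular, and so is the Bregman distance of any $C^3$ kernel with positive definite Hessian. The distances of [18] are built from kernels with $1-t^{-1}\le h'(t)\le t-1$. For these, $|h'(t)-(t-1)|\le(t-1)^2/t$, so they are $1$-regular with $H$ a positive multiple of $A^TA$. Our distances of types I and II are $\alpha$-regular when $\alpha>0$ and $\omega$ is a quadratic form, because $G^\Phi$ and $G^B$ are locally $O(|y-x|^{1+\alpha})$.

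**Theorem 5.1.** *Let $n\ge2$ and $\bar c>0$, and let $D$ be $\sigma$-regular at some interior point. There exist $a,K,\varepsilon_0>0$, a point $x^0\in\operatorname{int}C$, and bifunctions $f_\varepsilon$, $0<\varepsilon\le\varepsilon_0$, satisfying (A1)–(A3) with $L=1$, such that the following holds. For any steps $c_k\in(0,\bar c]$, iteration (1) applied to $f_\varepsilon$ from $x^0$ satisfies*
$$\operatorname{gap}(x^k)\ge a\varepsilon\qquad\text{whenever}\qquad k\,\varepsilon\big(\varepsilon+\sigma(K\varepsilon)\big)\le a.$$

*Proof.* Place the origin at the point of regularity. Choose $R,h>0$ so that the closed ball of radius $2R$ lies in $\operatorname{int}C$, (14) and $H\succeq hI$ hold on this ball, and $\sigma(R)\le h/2$. Write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{n-2}$, let $Z$ be the disc $\{x''=0,\ |x'|\le R\}$, and identify points of $Z$ with their first component. Let $J$ be the planar rotation through $\pi/2$, and let $H_0$ be the upper left $2\times2$ block of $H$. For a sign $\varsigma=\pm1$, to be chosen, define
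$$f_\varepsilon(x,y)=-\varsigma\varepsilon\langle Jx',y'-x'\rangle+\operatorname{dist}(y,Z)-\operatorname{dist}(x,Z),$$
with the Euclidean distance to $Z$. For small $\varepsilon$ this bifunction satisfies (A1)–(A3) with $L=1$. For $x\in Z$, maximizing over $y\in Z$ gives
$$\operatorname{gap}(x)\ge\varepsilon R|x|.\tag{15}$$

*(a) The iterates follow a planar flow.* Let $x\in Z$. Integrating (14) along a segment gives $D(y,x)\ge\frac h4|y-x|^2$ for $|y-x|\le R$. By convexity, $D(y,x)\ge\frac h4R|y-x|$ for $|y-x|>R$.

As long as the iterates lie in $Z$, each subproblem of (1) has the form
$$\min_y\{\langle g,y'\rangle+c_k\operatorname{dist}(y,Z)+D(y,x)\},\qquad x\in Z,\quad|g|\le c_k\varepsilon R .$$
Comparison with $y=x$ shows that, for small $\varepsilon$, a minimizer exists and every minimizer satisfies $|y-x|\le4|g|/h$. The optimality condition is
$$(g,0)+c_k\xi+G=0,\qquad\xi\in\partial\operatorname{dist}(\cdot,Z)(y),\quad G\in\partial_1D(y,x).$$
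By (14), $|G|\le K|g|$, so $|\xi|\le K\varepsilon<1$. Outside $Z$ the distance function has a gradient of norm one, so $y\in Z$. Thus the iterates never leave $Z$, and they move by at most $K\varepsilon$.

If $|x|\le3R/4$, then $y$ lies in the relative interior of $Z$ and $\xi'=0$. Hence $H_0(x)(y-x)=-g+O(\varepsilon\sigma(K\varepsilon))$. In the correction step, $g=-\varsigma c_k\varepsilon Jy^k=-\varsigma c_k\varepsilon Jx^k+O(\varepsilon^2)$. Let $\varphi_t$ be the flow of the Lipschitz vector field $X(x)=H_0(x)^{-1}Jx$. We have shown that
$$\big|x^{k+1}-\varphi_{\varsigma c_k\varepsilon}(x^k)\big|\le K\varepsilon\big(\varepsilon+\sigma(K\varepsilon)\big)\quad\text{if }|x^k|\le3R/4.\tag{16}$$

*(b) In one of the two time directions, the flow does not cross an annulus inward.* We have $\langle X(x),Jx\rangle\ge|x|^2/K$ and $|X(x)|\le K|x|$. So in polar coordinates $(\varrho,\vartheta)$ the angle increases along the orbits, and these solve an equation $d\varrho/d\vartheta=\Psi(\varrho,\vartheta)$, with $\Psi$ locally Lipschitz and $|\Psi|\le K\varrho$.

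Let $\Pi$ be the return map, which sends the radius at angle $0$ to the radius at angle $2\pi$. For small radii it is defined, strictly increasing and locally Lipschitz. For small $\varrho>0$ and $\vartheta\in[0,2\pi]$, let $I(\varrho,\vartheta)$ be the radius at angle $0$ of the solution through $(\varrho,\vartheta)$, and put
$$W=\Big(1-\frac\vartheta{2\pi}\Big)I+\frac\vartheta{2\pi}\,\Pi(I).$$
Both at $\vartheta=0$ and at $\vartheta=2\pi$ we have $W=\varrho$. So $W$ is a locally Lipschitz function on a punctured disc $0<|x|\le\varrho_0$, where $\varrho_0\le R/2$. By Gronwall's inequality, $|x|/K_0\le W(x)\le K_0|x|$ for some $K_0$.

Along an orbit, $dW/d\vartheta=(\Pi(I)-I)/(2\pi)$ for $0<\vartheta<2\pi$. Since $W$ lies between $I$ and $\Pi(I)$, and $\Pi$ is strictly increasing, this derivative has the sign of $\Pi(W)-W$. By continuity, there are $0<w_1<w_2<\varrho_0/(2K_0)$ such that $\Pi(w)-w$ is either nonnegative on all of $[w_1,w_2]$ or nonpositive on all of it. Take $\varsigma=1$ in the first case and $\varsigma=-1$ otherwise.

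Let $\widetilde W=\min\{\max\{W,w_1\},w_2\}$, extended by $w_1$ at the origin and by $w_2$ for $|x|\ge\varrho_0/2$. This function is Lipschitz on $Z$ and nondecreasing along the flow of $\varsigma X$.

*(c) Conclusion.* Choose $x^0\in Z$ with $\widetilde W(x^0)=w_2$. For small $\varepsilon$ and all $k$,
$$\widetilde W(x^{k+1})\ge\widetilde W(x^k)-K\varepsilon\big(\varepsilon+\sigma(K\varepsilon)\big).$$
Indeed, this follows from (16) if $|x^k|\le3R/4$, and otherwise $\widetilde W(x^{k+1})=w_2$. So $\widetilde W(x^k)>w_1$ as long as $k\varepsilon(\varepsilon+\sigma(K\varepsilon))\le(w_2-w_1)/(2K)$. For these $k$ we have $|x^k|\ge w_1/K_0$, and (15) completes the proof. ∎

For a distance $D$ and a constant step $c$, let $E_k$ be the supremum of $\operatorname{gap}(x^k)$ over all runs of (1), with any starting point in $\operatorname{int}C$ and any bifunction satisfying (A1)–(A3) with $L=1$.

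**Corollary 5.1.** *Let $n\ge2$ and $0<\alpha\le1$.*

*(i) If $D$ is $\alpha$-regular at some interior point, then $\liminf_k k^{1/(1+\alpha)}E_k>0$ for every $c>0$.*

*(ii) There is an $\alpha$-regular interior distance for which $E_k=O(k^{-1/(1+\alpha)})$ when $c\le\frac12$.*

*(iii) If $D$ is $\sigma$-regular at some interior point, for any $\sigma$, then $kE_k\to+\infty$.*

*Proof.* For (i), apply Theorem 5.1 with $\varepsilon$ a small multiple of $k^{-1/(1+\alpha)}$. For (ii), apply Theorem 2.1 with $\omega$ a multiple of $|\cdot|^2$ large enough for (2). For (iii), fix $T>0$ and take $\varepsilon=T/k$. For large $k$, Theorem 5.1 gives $kE_k\ge aT$, and $T$ is arbitrary. ∎

Thus, on a polytope of dimension at least two, no kernel in the class of [18] gives an exponent better than $1/2$. The rate $1/k$ requires a distance that is $\sigma$-regular at no interior point. With a quadratic $\omega$ and $\alpha=0$, our distances fail (14) because $\eta''$ jumps at zero.

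## 6 Examples

In this section we take $\alpha=0$ and $c=1/(2L)$. We use the fact that, for $1<p\le2$, the function $\|\cdot\|_p^2/(2(p-1))$ satisfies (2) for the norm $\|\cdot\|_p$ [2].

**Example 6.1 (Monotone games on simplices).** Let player $i$ choose $x_i$ in the simplex with $n_i\ge2$ vertices, regarded as a subset of its affine hull. Let the loss $\psi_i$ be differentiable, and convex in $x_i$. Assume that $F=(\nabla_{x_i}\psi_i)_i$ is monotone, and $L$-Lipschitz for the norm $(\sum\|x_i\|_1^2)^{1/2}$ and its dual. Take $f(x,y)=\langle F(x),y-x\rangle$.

With $p_i=1+1/\log(n_i+1)$ we have $\|d\|_1\le e\|d\|_{p_i}$. So $\omega_i=\frac12e^2\log(n_i+1)\|\cdot\|_{p_i}^2$ satisfies (2) for the $\ell_1$-norm, and $\Omega_i\le2e^2\log(n_i+1)$. By Remark 2.1 and Theorem 2.1,
$$\sum_i\Big(\psi_i(x^k)-\min_{y_i}\psi_i(y_i,x^k_{-i})\Big)\le\operatorname{gap}(x^k)=O\Big(\frac{L\sum_i\log(n_i+1)}k\Big).$$
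The subproblems split by player, and each player uses only their own gradient. This extends the last-iterate order of [4] from linear utilities to nonlinear monotone games. With distances of type II, the same iteration converges linearly in every matrix game, by Example 6.3.

**Example 6.2 (Residuals in $\ell_p$).** Let $1<p\le2$, with conjugate exponent $p'$. Let $F$ be monotone on $\mathbb R^n$ and $L$-Lipschitz from $\ell_p$ to $\ell_{p'}$. Suppose that $F(x^*)=0$ and that a bound $R\ge\|x^*-x^0\|_p$ is known. Take for $C$ the $\ell_p$-ball of radius $2R$ about $x^0$, with the distance of type I, so that $\Lambda=8R^2/(p-1)$. The ball of radius $R$ about $x^*$ lies in $C$, and $\langle F(x),x-x^*\rangle\ge0$. Hence $\operatorname{gap}(x)\ge R\|F(x)\|_{p'}$, and
$$\|F(x^k)\|_{p'}=O\Big(\frac{LR}{(p-1)\,k}\Big).$$
This extends the order of the Euclidean residual bound of [25] to $\ell_p$, with no logarithmic factor and no dependence on $n$.

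**Example 6.3 (Nash–Cournot bifunctions).** Let $C$ be a polytope and $f(x,y)=\langle Px+Qy+u,\,y-x\rangle$, where $Q$ is symmetric positive semidefinite and $P-Q$ is positive semidefinite. This is the form of the test problems in [18], and $Q=0$ gives the monotone affine variational inequalities. Assumptions (A1)–(A3) hold, with $L$ the operator norm of $P-Q$.

By the optimality conditions for $p(x)$, the graph of the multifunction $v\mapsto\{x\in C\mid x-p(x)=v\}$ is a finite union of polyhedra. By Robinson's theorem [20], such a multifunction is locally upper Lipschitz at every point. At $v=0$ this gives (11) when $|x-p(x)|$ is small, and hence on all of $C$, because $C$ is bounded. So IPE with a distance of type II satisfies both the bound $O(L\Omega/k)$ and a linear rate, without being given the error bound constant.
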